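# How Many Gross Outliers Does the Half-space Depth Filter Flag?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive filter decides how many observations to discard by comparing the tail of the sample with that of a reference distribution. The Gervini–Yohai filter discards all the outliers in the limit where they are moved far away. Saraceno and Agostinelli (2021) proposed a filter based on the half-space depth and proved that it is consistent for clean data. Here we find the fraction of arbitrarily distant outliers that their filter is guaranteed to flag. In dimension $d$, at the normal model, this fraction is $(2c_*+o(1))\log d/d$, where $c_*\in[1/(2\pi),1/4]$ is a universal constant. At the Student model with $\nu$ degrees of freedom it has order $d^{-\nu/(\nu+2)}$. The main tool is a dimension-free centerpoint theorem for directions: every probability measure on a sphere admits a point $v$ such that each open hemisphere containing the cap of radius $\psi$ around $v$ has mass at least $\sin^2\psi/(2\pi)$. The number $c_*$ is the best constant in this theorem. We also show that a change of cutoff gives the filter a guarantee that does not depend on the dimension.

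## 1 Introduction

Many robust procedures begin by removing the observations that are too far from the rest of the data. Gervini and Yohai (2002) let the sample determine how many should be removed: the proportion is the largest excess of the empirical tail over a reference tail. Their filter (GY-filter) has two complementary properties. It asymptotically removes nothing from clean data, and it removes all the outliers as these move to infinity. It was later used by Agostinelli et al. (2015) and Leung et al. (2017) to estimate location and scatter under case-wise and cell-wise contamination.

Saraceno and Agostinelli (2021) replaced the excess of tail probability with an excess of statistical depth. Their main example, the HS-filter, uses the half-space depth and is defined in any dimension $d$. They proved the first of the two properties above and studied contaminated data by simulation. To our knowledge, the second property has not been investigated. We therefore ask: *if the outliers are arbitrarily far away, but otherwise placed in the least favourable way, what fraction of them does the HS-filter flag?*

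Distant outliers raise the depth of a point only to the extent that they surround it, so the question is geometric. The centerpoint theorem (Rado, 1946) provides a point of depth $1/(d+1)$, and the same bound holds for the angular half-space depth on the sphere (see Nagy and Laketa, 2024). An argument of this type shows that the filter flags a fraction $1/(2d)$ of the outliers. This is not the right order. A half-space whose boundary passes near the center of the model already contains much clean mass, so the outliers are needed only in the remaining half-spaces, whose normals form a spherical cap.

The closest result that we know is the no-dimension centerpoint theorem of Adiprasito et al. (2020). For a finite set in the unit ball, it gives a point $q$ such that every closed half-space containing the ball of radius $1/\sqrt{k}$ around $q$ contains a fraction $1/k$ of the set. For a set of directions, $q$ may be the origin, whereas we need a point in the tail. These authors also show that their no-dimension Carathéodory theorem has no analogue for cones. We prove that their centerpoint theorem does have one, and we deduce the following:

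- the guaranteed fraction is asymptotic to $2c_*\log d/d$ at the normal model, and to an explicit multiple of $(c_*/d)^{\nu/(\nu+2)}$ at the Student model;
- at the normal model, the fraction can be computed up to universal factors simultaneously in the dimension, the cutoff and the contamination level, and it stays bounded away from zero if the cutoff is a fixed depth level;
- with the original cutoff, outliers can remain almost invisible up to a Mahalanobis distance of order $d/\sqrt{\log d}$, although clean normal observations lie at distance about $\sqrt d$.

Section 2 defines the detection rate. Section 3 contains the centerpoint theorem, and Section 4 applies it to the HS-filter. The normal and Student models are worked out in Section 5. Section 6 lists what remains open.

## 2 Detection Rate of a Filter

We write $|x|$ for the Euclidean norm, $\{a\}^+$ for the positive part of $a$, and $P(u^\top y>t)$ for $P(\{y:u^\top y>t\})$. The half-space depth of $x\in\mathbb R^d$ with respect to a probability measure $P$ is
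$$
d_{HS}(x;P)=\inf_{|u|=1}P(u^\top y\ge u^\top x).
$$

The reference distribution $F$ is also the distribution of the clean data. By affine invariance we standardize it, so that $|x|$ is the Mahalanobis distance. We assume that $F$ is the law of $WZ$, where $Z\sim N_d(0,I)$ and $W>0$ is an independent variable whose law does not depend on $d$. This covers the normal and Student models. The marginal tail $S(t)=F(y_1\ge t)$ is then positive, continuous, decreasing and independent of $d$, and $d_{HS}(x;F)=S(|x|)$.

Given a cutoff $r>0$, put
$$
\delta(P)=\sup_{|x|\ge r}\{d_{HS}(x;P)-S(|x|)\}^+ .
$$
For a sample with empirical distribution $\hat F_n$, the HS-filter flags the $n_0=\lfloor n\,\delta(\hat F_n)\rfloor$ observations of largest norm. Saraceno and Agostinelli (2021) take $r=r_d$, the $\beta$-quantile of $|X|$ under $F$, for a fixed large $\beta<1$. For an i.i.d. sample from any $P$, the sample depth converges uniformly to $d_{HS}(\cdot\,;P)$ almost surely (Donoho and Gasko, 1992). Hence $n_0/n\to\delta(P)$ almost surely.

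Throughout, $0<\epsilon\le1/2$ and $P_Q=(1-\epsilon)F+\epsilon Q$. We denote by $\mathcal Q_M$ the set of probability measures on $\{y\in\mathbb R^d:|y|\ge M\}$.

**Definition 1.** The *detection rate at distance $M$* and the *detection rate* of the HS-filter are
$$
\rho_M(d,r,\epsilon)=\inf_{Q\in\mathcal Q_M}\frac{\delta(P_Q)}{\epsilon},
\qquad
\rho(d,r,\epsilon)=\lim_{M\to\infty}\rho_M(d,r,\epsilon).
$$

The limit exists because $\rho_M$ is non-decreasing in $M$. Using the direction $u=x/|x|$ in the definition of the depth, we get
$$
\delta(P_Q)\le\epsilon\sup_{|u|=1}Q(u^\top y\ge r)\le\epsilon. \tag{1}
$$
Thus all but $o(n)$ of the flagged observations have norm at least $M$. The clean ones among them form an asymptotic proportion at most $F(|y|\ge M)$ of the sample, and this vanishes as $M\to\infty$. So $\rho$ is the worst-case fraction of gross outliers that are flagged.

**Remark 1.** The GY-filter uses $\sup_{s\ge r}\{P(|y|>s)-F(|y|>s)\}^+$ in place of $\delta(P)$. For $Q\in\mathcal Q_M$ and $M>r$, this lies between $\epsilon F(|y|<M)$ and $\epsilon$. Its detection rate is therefore 1. The HS-filter does equally well on a point mass at distance $M\ge r$, for which $\delta(P_Q)\ge\epsilon(1-S(M))$. Consequently, a small value of $\rho$ cannot be corrected by rescaling $\delta$ without flagging too many observations in other cases.

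## 3 A Centerpoint for Directions

Parts (a) and (b) of the next result are the dimension-free statements. Part (c) is the usual centerpoint argument, with Steinitz's theorem in the role of Helly's.

The proof of (a) and (b) first moves each point along its own ray. The new lengths come from the convex relaxation of a product of linear forms studied by Yuan and Parrilo (2022), which is equivalent to the relaxation of the permanent in Anari et al. (2017). We then average over a Gaussian vector, as in the $\pi/2$ theorem for positive semidefinite forms (see Nesterov, 1998).

**Proposition 1.** *Let $M>0$ and $Q\in\mathcal Q_M$.*

*(a) There is a unit vector $v$ such that, for all unit vectors $u$ and all $t\ge0$,*
$$
\sqrt{Q(u^\top y>t)}\ \ge\ \frac{u^\top v}{\sqrt{2\pi}}-\frac{t\sqrt d}{M}. \tag{2}
$$

*(b) For each $\theta\in(0,1)$ there is a unit vector $v$ such that $Q(u^\top y>0)\ge\frac12-2(1-\theta^2)^{1/3}$ for all unit $u$ with $u^\top v\ge\theta$.*

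*(c) There is a unit vector $v$ such that $Q(u^\top y>0)\ge1/(2d)$ for all unit $u$ with $u^\top v>0$.*

*Proof.* Fix $\eta\in(0,1/2]$. On the compact convex set of positive semidefinite matrices of trace one, let $B$ maximize the continuous function
$$
B\mapsto\int\log\frac{y^\top(B+\eta I/d)\,y}{|y|^2}\,dQ(y).
$$
Put $A=B+\eta I/d$ and $z=z(y)=y/\sqrt{y^\top Ay}$. Then $z$ is a positive multiple of $y$, and $|z|^2\le d/\eta$.

For a unit vector $u$, the right derivative of the objective along $B+s(uu^\top-B)$ at $s=0$ is non-positive. That is, $\int(u^\top z)^2dQ\le\int z^\top Bz\,dQ$. Since $z^\top Bz\le z^\top Az=1$, we obtain
$$
\int(h^\top z)^2\,dQ\le|h|^2\quad\text{for all }h\in\mathbb R^d,
\qquad\text{and hence}\quad\int|z|^2\,dQ\le d. \tag{3}
$$
Let $g\sim N_d(0,A)$. Then $\mathbb E|g|^2=1+\eta$, and $g^\top z(y)$ is standard normal for every $y$.

(a) Let the unit vector $w$ maximize $\int\{w^\top z\}^+dQ$, and define
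$$
m=\int_{\{w^\top z>0\}}z\,dQ .
$$
The maximum equals $w^\top m\le|m|$. Therefore
$$
\frac1{\sqrt{2\pi}}=\mathbb E\int\{g^\top z\}^+dQ\le|m|\,\mathbb E|g|\le|m|\sqrt{1+\eta}.
$$
Now take a unit vector $u$ and $t\ge0$. Where $u^\top y\le t$, we have $\{u^\top z\}^+\le t|z|/|y|\le t|z|/M$. By the Cauchy–Schwarz inequality and (3),
$$
u^\top m\le\int\{u^\top z\}^+dQ
\le\int_{\{u^\top y>t\}}u^\top z\,dQ+\frac tM\int|z|\,dQ
\le\sqrt{Q(u^\top y>t)}+\frac{t\sqrt d}M .
$$
Hence $v_\eta=m/|m|$ satisfies (2) with $2\pi(1+\eta)$ in place of $2\pi$, the case $u^\top v_\eta<0$ being trivial. Any limit point of $v_\eta$ as $\eta\to0$ satisfies (2).

(b) Put $\tau=(1-\theta^2)^{1/3}$. We have
$$
\mathbb E\left[Q(g^\top z>\tau)-\tau|g|^2\right]\ge\frac12-\frac{\tau}{\sqrt{2\pi}}-\frac32\tau\ge\frac12-2\tau .
$$
Fix a value $g\ne0$ for which the bracket is at least $\frac12-2\tau$, and let $v=g/|g|$. For a unit $u$ with $u^\top v\ge\theta$, the vector $h=g-(u^\top g)u$ satisfies $|h|^2\le\tau^3|g|^2$. If $g^\top z>\tau$ and $u^\top z\le0$, then $h^\top z>\tau$. By (3) and Markov's inequality, the last event has mass at most $\tau|g|^2$. Thus
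$$
Q(u^\top y>0)\ge Q(g^\top z>\tau)-\tau|g|^2\ge\tfrac12-2\tau .
$$

(c) Let $U$ be the set of unit vectors $u$ with $Q(u^\top y>0)<1/(2d)$. If the claim fails, every $v\neq0$ has a positive inner product with some $u\in U$. The origin is then interior to the convex hull of $U$. By the theorem of Steinitz (1916), it is interior to the convex hull of at most $2d$ points of $U$. The corresponding open half-spaces cover $\mathbb R^d\setminus\{0\}$ and have total mass less than one, a contradiction. $\square$

The open hemisphere with pole $u$ contains the open cap of radius $\psi\in(0,\pi/2]$ around $v$ exactly when $u^\top v\ge\sin\psi$. So (2) with $t=0$ is the statement in the abstract. We now give a name to its best constant.

**Definition 2.** For a probability measure $\lambda$ on the unit sphere of a Euclidean space, let $c(\lambda)$ be the largest $c$ for which some unit vector $v$ satisfies
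$$
\lambda(u^\top y>0)\ge c\,\big(\{u^\top v\}^+\big)^2\qquad\text{for all unit }u .
$$
The largest value exists by compactness. Let $c_*$ be the infimum of $c(\lambda)$ over all $\lambda$ and all finite dimensions.

**Proposition 2.** *We have $1/(2\pi)\le c_*\le1/4$.*

*Proof.* The lower bound is Proposition 1(a) with $t=0$. For the upper bound we use the regular simplex. In the hyperplane $\mathbf 1^\perp\subset\mathbb R^k$, let $\lambda$ be uniform on the directions of $e_i-\mathbf 1/k$, $i=1,\dots,k$. For $w\in\mathbf 1^\perp$, the mass $\lambda(w^\top y>0)$ is the proportion of positive coordinates of $w$.

Let $v\in\mathbf 1^\perp$ be a unit vector with largest coordinate $v_i=a>0$. The vector $w=v-a\mathbf 1+ka\,e_i$ lies in $\mathbf 1^\perp$ and has exactly one positive coordinate. With $b=ka^2$, we have $w^\top v=1+b$ and $|w|^2=1+b+kb$. The choice $u=w/|w|$ shows that any constant valid for $v$ satisfies
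$$
c\le\frac{1+b+kb}{k(1+b)^2}\le\frac1k+\frac14 .
$$
Let $k\to\infty$. $\square$

## 4 Detection Rate of the Half-space Filter

We first show that any centerpoint theorem for directions gives a guarantee for the filter.

**Proposition 3.** *Let $\gamma:[-1,1]\to[0,1]$. Suppose that every probability measure $\lambda$ on the unit sphere of $\mathbb R^d$ admits a unit vector $v$ with $\lambda(u^\top y>0)\ge\gamma(u^\top v)$ for all unit $u$. Then, for every $s\ge r$,*
$$
\epsilon\rho(d,r,\epsilon)\ge\inf_{-1\le\theta\le1}\big\{(1-\epsilon)S(s\theta)+\epsilon\gamma(\theta)\big\}-S(s). \tag{4}
$$

*Proof.* Choose $Q_j\in\mathcal Q_j$ with $\delta(P_{Q_j})\to\epsilon\rho$. Let $\lambda_j$ be the law of $y/|y|$ under $Q_j$. Along a subsequence, $\lambda_j$ converges weakly to some $\lambda$. Take the vector $v$ associated with $\lambda$, and let $x=sv$. Choose unit vectors $u_j$ with
$$
P_{Q_j}(u_j^\top y\ge u_j^\top x)\le d_{HS}(x;P_{Q_j})+1/j .
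$$
Along a further subsequence, $u_j\to u$.

Fix $\eta>0$. For large $j$, the conditions $|y|\ge j$ and $u^\top y/|y|>\eta$ imply $u_j^\top y\ge j\eta/2\ge u_j^\top x$. By the portmanteau theorem,
$$
\liminf_j Q_j(u_j^\top y\ge u_j^\top x)\ge\lambda(u^\top y>\eta).
$$
Letting $\eta\to0$ and using the continuity of $S$, we find
$$
\liminf_j d_{HS}(x;P_{Q_j})\ge(1-\epsilon)S(s\,u^\top v)+\epsilon\gamma(u^\top v).
$$
Subtracting $S(|x|)=S(s)$ gives (4). $\square$

Our main result says that, in high dimension, the detection rate is governed by the one-dimensional minimization
$$
\Psi(r)=\min_{t\ge0}\left\{(1-\epsilon)S(t)+\epsilon\,c_*\frac{t^2}{r^2}\right\}. \tag{5}
$$
The two terms are the clean mass and the guaranteed outlying mass of a half-space whose boundary lies at distance $t$ from the origin.

**Proposition 4.** *For all $d$ and $r$,*
$$
\epsilon\rho(d,r,\epsilon)\ge\Psi(r)-S(r).
$$
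*If $\epsilon$ is fixed and $r\to\infty$ with $r^2=O(d)$, then*
$$
\epsilon\rho(d,r,\epsilon)\le(1+o(1))\Psi(r).
$$

*Proof.* The lower bound is (4) with $s=r$ and $\gamma(\theta)=c_*(\{\theta\}^+)^2$. Negative values of $\theta$ can be ignored because $S$ is decreasing.

For the upper bound we place copies of a nearly extremal measure in orthogonal subspaces. Fix $c>c_*$ and $\eta\in(0,1)$. Choose a measure $\lambda$ on the unit sphere of some $\mathbb R^b$ with $c(\lambda)<c$, and write $\kappa(u)=\lambda(u^\top y>0)$. Every unit $v\in\mathbb R^b$ admits a unit $u$ with $u^\top v>\sqrt{\kappa(u)/c}$. Therefore the open sets
$$
\left\{v:u^\top v>\max\left(\alpha,\sqrt{\kappa(u)/c}\right)\right\},\qquad |u|=1,\ \alpha\in(0,1),
$$
cover the sphere. By compactness, there is a single $\alpha\in(0,1)$ such that every unit $v$ admits a unit $u$ with
$$
u^\top v\ge\alpha\qquad\text{and}\qquad\kappa(u)\le c\,(u^\top v)^2. \tag{6}
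$$

Let $N=\lfloor d/b\rfloor$. Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_N\in\mathbb R^b$ and a possibly empty remainder $x_0$. Let $Q\in\mathcal Q_M$ be the law of the vector that equals $M\xi$, with $\xi\sim\lambda$, in a block chosen uniformly from $1,\dots,N$, and is zero elsewhere.

Take any $x$ with $|x|\ge r$. Call a block $j\ge1$ *heavy* if $|x_j|^2\ge(1-\eta)r^2/N$, and call block $0$ heavy if $x_0\ne0$. The squared norms of the heavy blocks sum to at least $\eta r^2$. For a heavy $j\ge1$, let $u_j$ be given by (6) for $v=x_j/|x_j|$, and put $q_j=\kappa(u_j)/N$. If block $0$ is heavy, put $u_0=x_0/|x_0|$ and $q_0=0$. With $a_j=u_j^\top x_j$, every heavy block satisfies
$$
a_j\ge\alpha|x_j|,\qquad q_j\le\frac1N,\qquad q_j\le\frac{c\,a_j^2}{(1-\eta)r^2}. \tag{7}
$$

Let $0<t\le\alpha\sqrt\eta\,r$. Add heavy blocks one at a time to a set $J$, stopping as soon as $\sum_{j\in J}a_j^2\ge t^2$. The first inequality in (7) ensures that this happens. Let $u\in\mathbb R^d$ be the normalization of the vector with blocks $a_ju_j$ for $j\in J$ and zero blocks elsewhere. Then
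$$
u^\top x=\Big(\sum_{j\in J}a_j^2\Big)^{1/2}\ge t,
\qquad
Q(u^\top y>0)=\sum_{j\in J}q_j\le\frac{c\,t^2}{(1-\eta)r^2}+\frac1N .
$$
Here we used the second inequality in (7) for the last block added, and the third for the others. Hence, for every $M$ and every $|x|\ge r$,
$$
d_{HS}(x;P_Q)\le(1-\epsilon)S(t)+\frac{\epsilon c\,t^2}{(1-\eta)r^2}+\frac{\epsilon}{N}. \tag{8}
$$

Let $t_r$ be a minimizer in (5). The choice $t=\sqrt r$ shows that $\Psi(r)\to0$. It follows that $t_r\to\infty$ and $t_r/r\to0$, so (8) applies with $t=t_r$ for large $r$. Moreover, $r^2\Psi(r)\ge\epsilon c_*t_r^2\to\infty$, and so $1/N=O(r^{-2})=o(\Psi(r))$. We conclude that
$$
\limsup\frac{\epsilon\rho(d,r,\epsilon)}{\Psi(r)}\le\frac{c}{(1-\eta)c_*}.
$$
Let $c\downarrow c_*$ and $\eta\downarrow0$. $\square$

### 4.1 Outliers at a finite distance

The compactness argument of Proposition 3 does not say how far the outliers must be. The second term in (2) provides this information.

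**Proposition 5.** *If $M\ge6r\sqrt d$, then $\epsilon\rho_M(d,r,\epsilon)\ge\Psi(r)/5-S(r)$. For every $M>0$,*
$$
\rho_M(d,r,\epsilon)\le\exp\left(-\frac{dr^2}{2M^2}\right).
$$

*Proof.* Let $M\ge 6r\sqrt d$ and $Q\in\mathcal Q_M$. Take $v$ from Proposition 1(a) and let $x=rv$. If $u$ is a unit vector and $t=u^\top x\ge0$, then (2) and $c_*\le1/4$ give
$$
Q(u^\top y\ge t)\ge\left(\frac1{\sqrt{2\pi}}-\frac16\right)^2\frac{t^2}{r^2}\ge\frac{t^2}{20r^2}\ge\frac{c_*t^2}{5r^2}.
$$
If $u^\top x<0$, the clean mass of the half-space is at least $(1-\epsilon)S(0)\ge\Psi(r)$. Thus $d_{HS}(x;P_Q)\ge\Psi(r)/5$, which proves the first claim.

For the second, let $Q$ be uniform on the sphere of radius $M$. Apply (1) together with the cap estimate $Q(y_1\ge sM)\le e^{-ds^2/2}$, $s\ge0$ (Ball, 1997, Lemma 2.2). $\square$

## 5 Examples

### 5.1 Multivariate normal distributions

In this subsection $F=N_d(0,I)$, so that $r_d^2$ is a $\chi^2_d$ quantile and $r_d^2\sim d$. We use the standard bounds $e^{-t^2}/4\le S(t)\le e^{-t^2/2}$ for $t\ge0$, and $\log S(t)\sim-t^2/2$ as $t\to\infty$.

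**Proposition 6.** *Let $F=N_d(0,I)$.*

*(a) For fixed $\epsilon$ and $\beta$, as $d\to\infty$,*
$$
\rho(d,r_d,\epsilon)=(2c_*+o(1))\frac{\log d}{d}.
$$

*(b) For all $d\ge1$, $r\ge1$ and $\epsilon\le1/2$, with $\ell=\min\{1,\,r^{-2}\log(r/\epsilon)\}$,*
$$
\max\left\{\frac1{2d},\frac{\ell}{500}\right\}\le\rho(d,r,\epsilon)\le\min\left\{\frac12,\frac1{2d}+3\ell\right\}.
$$

*(c) For fixed $r$, we have $\rho(d,r,\epsilon)\to1/2$ as $\epsilon\to0$, uniformly in $d$.*

*Proof.* (a) Taking $t^2=4\log r$ in (5) gives $\Psi(r)\le r^{-2}(1+4\epsilon c_*\log r)$. For fixed $\eta\in(0,4)$ and $t^2\le(4-\eta)\log r$, we have $S(t)\ge r^{-2+\eta/2+o(1)}$. So no such $t$ is a minimizer when $r$ is large. Hence $\Psi(r)\sim4\epsilon c_*r^{-2}\log r$. Since $S(r)=o(\Psi(r))$, the claim follows from Proposition 4.

(b) Write $L=\log(r/\epsilon)\ge\log2$. For the upper bounds, let $Q$ be uniform on the $2d$ points $\pm Me_i$. By symmetry, (1) gives $\rho\le1/2$.

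Given $|x|\ge r$ and $1\le k\le d$, keep the $k$ coordinates of $x$ that are largest in absolute value, set the others to zero, and normalize. The resulting vector $u$ satisfies $u^\top x\ge r\sqrt{k/d}$, and at most $k$ atoms of $Q$ have $u^\top y>0$. Therefore
$$
\rho(d,r,\epsilon)\le\frac{k}{2d}+\frac{1-\epsilon}{\epsilon}\,S\big(r\sqrt{k/d}\big). \tag{9}
$$
If $4L\le r^2$, take $k=\lceil4Ld/r^2\rceil$. The right side of (9) is then at most $1/(2d)+2L/r^2+\epsilon/r^2\le1/(2d)+3\ell$. If $4L>r^2$, then $3\ell>1/2$ and there is nothing more to prove.

For the first lower bound, Proposition 1(c) allows us to use $\gamma(\theta)=\mathbb 1\{\theta>0\}/(2d)$ in (4). Letting $s\to\infty$ gives $\epsilon\rho\ge\min\{(1-\epsilon)/2,\ \epsilon/(2d)\}=\epsilon/(2d)$.

For the second, use (4) with $\gamma(\theta)=(\{\theta\}^+)^2/(2\pi)$ and $s^2=36\max\{r^2,L\}=36L/\ell$. If $s\theta\le\sqrt{L/2}$, then
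$$
(1-\epsilon)S(s\theta)\ge\tfrac18e^{-L/2}\ge\tfrac18Le^{-L}=\frac{\epsilon L}{8r}\ge\frac{\epsilon\ell}8 .
$$
Otherwise $\epsilon\gamma(\theta)\ge\epsilon\ell/(144\pi)$. Finally,
$$
S(s)\le e^{-18\max\{r^2,L\}}\le e^{-16}e^{-L}e^{-r^2}\le e^{-16}\epsilon\ell ,
$$
because $e^{-L}\le\epsilon$ and $e^{-r^2}\le r^{-2}\log2\le\ell$. It remains to note that $1/(144\pi)-e^{-16}>1/500$.

(c) Fix $\theta_0\in(0,1)$ and put $\gamma_0=\{\frac12-2(1-\theta_0^2)^{1/3}\}^+$. By Proposition 1(b), we may use $\gamma(\theta)=\gamma_0\mathbb 1\{\theta\ge\theta_0\}$ in (4). Define $s$ by $S(\theta_0s)=\epsilon$. As $\epsilon\to0$, we have $s\to\infty$ and $S(s)=o(\epsilon)$. For $\theta<\theta_0$ we have $(1-\epsilon)S(s\theta)\ge\epsilon/2$. Hence $\rho\ge\gamma_0-o(1)$, uniformly in $d$. Let $\theta_0\to1$ and recall that $\rho\le1/2$ for every $r$. $\square$

Part (b) gives $\rho=1/2$ for $d=1$, and $\rho\to1/(2d)$ as $r\to\infty$. Table 1 evaluates (9) in the dimensions considered by Saraceno and Agostinelli (2021).

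| $d$ | 10 | 20 | 30 | 40 | 50 |
|---|---|---|---|---|---|
| $k$ used in (9) | 3 | 4 | 5 | 6 | 6 |
| upper bound on $\rho$ | 0.19 | 0.13 | 0.10 | 0.09 | 0.08 |

*Table 1: Upper bounds on the detection rate for $\beta=0.99$ and $\epsilon=0.1$, rounded upwards.*

**Remark 2.** The decay in $d$ comes from the choice of cutoff. Suppose that the supremum defining $\delta$ is taken over $\{x:d_{HS}(x;F)\le\alpha\}$, for a fixed small depth level $\alpha$. Then $r=S^{-1}(\alpha)$ does not depend on $d$. The filter remains consistent at the model, since $\delta(F)=0$. By parts (b) and (c), its detection rate is bounded below independently of $d$, and tends to the largest possible value $1/2$ as $\epsilon\to0$. The price is that a larger search region may lead to more flags in a finite clean sample.

**Remark 3.** For $r=r_d$, Proposition 5 shows that the order $\log d/d$ is already attained at distance $M=7d$. At distance $M=d/\sqrt{3\log d}$ the rate is at most $d^{-3/2+o(1)}$. At distance $K\sqrt d$, for any fixed $K>1$, it is exponentially small in $d$. At this last distance the rate of the GY-filter tends to 1, by Remark 1.

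**Remark 4.** A bounded bias in the initial estimates does not change the order of the rate. Suppose that the reference is $N_d(T,C)$, possibly depending on $Q$, where $a^2I\preceq C\preceq b^2I$ and $|T|\le ar_d/2$ for fixed $a,b>0$. Its tail region contains $\{|x|\ge(b+a/2)r_d\}$ and is contained in $\{|x|\ge ar_d/2\}$. The reference depth on this region is at most $S(r_d)$. The proofs of Propositions 3 and 4 bound $d_{HS}(x;P_Q)$ itself. So $\epsilon$ times the rate lies between $\Psi((b+a/2)r_d)-S(r_d)$ and $(1+o(1))\Psi(ar_d/2)$, both of order $\log d/d$.

The loss also occurs at every finite sample size.

**Proposition 7.** *Let $F=N_d(0,I)$, $r^2\ge d$ and $k=\lceil8\log(d/\epsilon)\rceil\le d$. Let $Q$ be uniform on the points $\pm Me_i$. For every $M>0$ and every $n$, an i.i.d. sample of size $n$ from $P_Q$ satisfies*
$$
\mathbb E\,n_0\le n\epsilon\,\frac{k+2}{d}+2k\log(3d).
$$

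*Proof.* In each $k$-dimensional coordinate subspace, choose a $1$-net of the unit sphere with at most $3^k$ points. Let $U$ be the union of these nets, so that $|U|\le(3d)^k$. Two unit vectors at distance at most 1 have inner product at least $1/2$. Considering the $k$ largest coordinates as in the proof of (9), we see that each $x$ with $|x|\ge r$ lies in one of the half-spaces $H_u=\{y:u^\top y\ge\sqrt k/2\}$, $u\in U$.

Hence $n_0\le\max_uB_u$, where $B_u$ is the number of observations in $H_u$. Moreover,
$$
P_Q(H_u)\le e^{-k/8}+\frac{\epsilon k}{2d}\le q:=\frac{\epsilon(k+2)}{2d}.
$$
By Jensen's inequality, $2^{\mathbb En_0}\le\sum_u\mathbb E\,2^{B_u}\le(3d)^ke^{nq}$. Take logarithms and use $1/\log2<2$. $\square$

For instance, when $n=10d$ and $\epsilon$ is fixed, the filter flags on average $O(\log^2d)$ observations, while the sample contains on average $10\epsilon d$ gross outliers.

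### 5.2 Multivariate Student's $t$ distributions

Saraceno and Agostinelli (2021) also use a $t_5$ reference. For $\nu$ degrees of freedom, $\nu/W^2$ has the $\chi^2_\nu$ distribution, and $S(t)\sim a_\nu t^{-\nu}$ for a constant $a_\nu>0$. Since $|X|/\sqrt d$ converges in law to $W$, we have $r_d^2\sim w_\beta^2d$, where $w_\beta$ is the $\beta$-quantile of $W$.

**Proposition 8.** *For the Student model with fixed $\nu>0$, $\epsilon$ and $\beta$, as $d\to\infty$,*
$$
\rho(d,r_d,\epsilon)\sim\Big(1+\frac2\nu\Big)\left(\frac{\nu a_\nu(1-\epsilon)}{2\epsilon}\right)^{\frac{2}{\nu+2}}\left(\frac{c_*}{w_\beta^2\,d}\right)^{\frac{\nu}{\nu+2}} .
$$

*Proof.* For $A,B>0$, the minimum of $At^{-\nu}+Bt^2$ is attained at $t^{\nu+2}=\nu A/(2B)$ and equals
$$
(1+2/\nu)(\nu A/2)^{2/(\nu+2)}B^{\nu/(\nu+2)}.
$$
Take $A=a_\nu(1-\epsilon)/\epsilon$ and $B=c_*/r^2$. Both this minimizer and the minimizer in (5) tend to infinity with $r$. Hence the displayed value is asymptotic to $\Psi(r)/\epsilon$. Since $\nu>2\nu/(\nu+2)$, we have $S(r)=o(\Psi(r))$, and Proposition 4 applies. $\square$

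For $\nu=5$ the rate has order $d^{-5/7}$.

## 6 Conclusions

We determined the worst-case fraction of gross outliers flagged by the HS-filter. With the original cutoff it vanishes like $\log d/d$ at the normal model and like $d^{-\nu/(\nu+2)}$ at the Student model, whereas it equals 1 for the GY-filter. At the normal model, a cutoff at a fixed depth level gives a guarantee that is free of the dimension. Both conclusions rest on the centerpoint theorem for directions.

The exact value of $c_*$ remains open: our bounds leave a factor $\pi/2$. The results concern a single $d$-variate filter computed with the exact depth. The upper bounds do not automatically extend to the random Tukey depth, which is at least as large as the exact one. Nor do they cover the combined procedure of Saraceno and Agostinelli (2021), in which univariate and bivariate filters act first.
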